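# AVERAGE COST MARKOV GAMES WITH WEIGHTED NORMS: THE PERIOD AND THE RATE OF VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration is studied for zero-sum Markov games on Borel spaces with possibly unbounded cost. Besides the usual continuity and drift conditions, we assume only that a combinatorial invariant of the transition laws, their *Sperner number* $N$, is finite. If the optimality equation has a solution, the relative value functions approach a cycle of length at most $N$, and the smallest residual among the lags $1,\dots,N$ is $O(1/n)$. The lagged differences converge even without a solution, provided the normalized values tend to a constant. For bounded costs there is a converse: a set of transition laws guarantees such a bound in all games if and only if its Sperner number is at most $N$.

2020 *Mathematics Subject Classification*: 91A15, 90C40, 47H09.

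*Key words and phrases*: Markov games, average cost, weighted norms, value iteration, asymptotic periodicity, Sperner's theorem.

## 1. Introduction

This paper concerns the *value iteration* (VI) algorithm $v_{n+1}=Tv_n$ for average cost zero-sum Markov games on Borel spaces. Markov control processes are the case in which the second player has no choice. For these, Gordienko and Hernández-Lerma [7] proved that VI converges under hypotheses that make every stationary policy geometrically ergodic (see [3] for later work).

We ask what the algorithm does when irreducibility and aperiodicity are dropped and an opponent is present. The answer involves one integer, the Sperner number $N$ of the transition laws (Definition 2.3). It equals 1 under the hypotheses of [7], is at most $\binom{S}{\lfloor S/2\rfloor}$ when there are $S$ states, and is finite when the laws are totally bounded in total variation. Under continuity and drift conditions, and if $N<\infty$, our main result (Theorem 2.6) states that for every constant $\varrho$,

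$$\min_{1\le d\le N}\|v_{n+d}-v_n-d\varrho\|_v\le \frac Cn\max_{m\le n+N}\|v_m-v_0-m\varrho\|_v. \tag{1.1}$$

Here $\|\cdot\|_v$ is a weighted norm and $C$ does not depend on the cost. The consequences include asymptotic periodicity when the optimality equation is solvable, and error bounds for damped VI and for rolling horizon strategies (Corollaries 2.7–2.10). Theorem 2.11 is a converse for bounded costs.

The closest earlier results concern finitely many states. Asymptotic periodicity for one player is due to Schweitzer and Federgruen [16] for finite action sets, and to Akian and Gaubert [1] for arbitrary action sets when the optimality equation is solvable. For games with a solvable equation it follows from theorems of Nussbaum [14] and Sine [17], and Lemmens and Scheutzow [12] found the sharp bound $\binom{S}{\lfloor S/2\rfloor}$ for the period. These theorems concern bounded orbits and give no rate.

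General rates are known for modified algorithms. Damped iteration of a nonexpansive map with a fixed point has residual $O(n^{-1/2})$, which is optimal in general [5, 6]. Anchored iteration attains $O(1/n)$ [11, 15], and geometric rates hold under irreducibility or sharpness conditions [2, 20]. We obtain $O(1/n)$ for the lagged residual of the unmodified algorithm and for the ordinary residual of the damped one. As far as we know, (1.1) is new even for games with finitely many states. Unlike the constants in [6, 15], ours grows very quickly with $N$.

The assumptions and results are stated in Section 2. Section 3 proves the main theorem, and Section 4 its corollaries and the converse. Section 5 gives examples, one of which shows that Doeblin's condition cannot replace the finiteness of $N$.

## 2. Assumptions and main results

The state space $X$ and the action spaces $A$ and $B$ are Borel spaces. In state $x$, player 1 chooses $a\in A(x)$ and player 2 chooses $b\in B(x)$; both multifunctions have Borel graphs. Player 1 pays $c(x,a,b)$, and the next state is drawn from the stochastic kernel $Q(\cdot\mid x,a,b)$.

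Fix a measurable function $v\ge1$. Let $\Phi_v$ be the Banach space of measurable functions with $\|u\|_v:=\sup_X|u|/v<\infty$. We write $p(u):=\int u\,dp$ and $Qu(x,a,b):=\int u(y)\,Q(dy\mid x,a,b)$.

**ASSUMPTION 2.1.** (a) The sets $A(x)$ and $B(x)$ are nonempty and compact;

(b) $c$ is measurable, lower semicontinuous in $a$ and upper semicontinuous in $b$, and $c/v$ is bounded;

(c) $Qu(x,\cdot,\cdot)$ is finite and continuous for all $u\in\Phi_v$ and $x\in X$.

**ASSUMPTION 2.2.** There are constants $0\le\alpha<1$ and $R_0$ such that, for all feasible $(x,a,b)$,

$$Qv(x,a,b)\le\alpha v(x)+(1-\alpha)R_0. \tag{2.1}$$

Let $Tu(x)$ be the value, in mixed actions, of the one-stage game with cost $c(x,\cdot,\cdot)+Qu(x,\cdot,\cdot)$. Under these assumptions the value exists, $T$ maps $\Phi_v$ into itself, and both players have measurable optimal decision rules. Moreover, $\max_{a,b}Qu(x,a,b)$ is attained by a *selector*, that is, a measurable map $g$ with $g(x)\in A(x)\times B(x)$ (see [8, 13]). We put $Q_g(\cdot\mid x):=Q(\cdot\mid x,g(x))$.

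Given $v_0\in\Phi_v$ and a fixed state $z$, the VI functions and the relative value functions are

$$v_n:=T^nv_0,\qquad \phi_n:=v_n-v_n(z).$$

The *average cost optimality equation* (ACOE) is

$$\varrho^*+\phi^*=T\phi^*,\qquad(\varrho^*,\phi^*)\in\mathbb R\times\Phi_v. \tag{2.2}$$

**DEFINITION 2.3.** Let $\mathcal L$ be a nonempty set of probability measures on $X$. Its *Sperner number* $N(\mathcal L)$ is the least $N\ge1$ for which there is $\eta>0$ with the following property: for any Borel sets $U_0,\dots,U_N$ there are indices $i\ne j$ such that

$$p(U_j\setminus U_i)\le1-\eta\qquad\forall p\in\mathcal L. \tag{2.3}$$

If there is no such $N$, we put $N(\mathcal L):=\infty$.

**ASSUMPTION 2.4.** For some $R>R_0$ and some integer $\ell\ge1$, the set

$$\mathcal P:=\{Q_{g_1}\cdots Q_{g_\ell}(\cdot\mid x): v(x)\le R,\ g_1,\dots,g_\ell\text{ selectors}\}$$

has a finite Sperner number $N$. We fix a corresponding $\eta$.

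Sufficient conditions are given in Proposition 5.1.

By (2.1), $\inf v\le R_0$ and $p(v)\le R$ for all $p\in\mathcal P$. Also, for $u,u'\in\Phi_v$, $m\in\mathbb R$ and $\varepsilon\ge0$,

$$u-u'\le m+\varepsilon v\ \Longrightarrow\ Tu-Tu'\le m+\varepsilon[\alpha v+(1-\alpha)R_0]. \tag{2.4}$$

In particular, $T$ is monotone and commutes with the addition of constants. Iterating the inequality $Tu-Tu'\le\max_{a,b}Q(u-u')$ gives

$$T^\ell u(x)-T^\ell u'(x)\le\sup_{p\in\mathcal P}p(u-u')\qquad\text{if }v(x)\le R. \tag{2.5}$$

**Remark 2.5.** Theorem 2.6 and Corollaries 2.7–2.9 use only the properties just listed. They therefore hold for every monotone map on $\mathbb R^S$ that commutes with the addition of constants. For such a map take $v\equiv1$, $\alpha=0$, $R_0=\ell=\eta=1$, $R=2$, $N=\binom S{\lfloor S/2\rfloor}$, and let $\mathcal P$ consist of all laws.

**THEOREM 2.6.** *Suppose that Assumptions 2.1, 2.2 and 2.4 hold. There is a constant $C$, depending only on $\alpha,R_0,R,\ell,N$ and $\eta$, such that for all $v_0\in\Phi_v$, $\varrho\in\mathbb R$ and $n\ge1$,*

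$$\varepsilon_n:=\min_{1\le d\le N}\|v_{n+d}-v_n-d\varrho\|_v\le \frac Cn\max_{m\le n+N}\|v_m-v_0-m\varrho\|_v. \tag{2.6}$$

The next four corollaries are stated under the hypotheses of Theorem 2.6. The first does not require a solution of the ACOE.

**COROLLARY 2.7.** *If $\|v_n/n-\varrho\|_v\to0$ for a constant $\varrho$, then there is a fixed $d\le N$ such that $\|v_{n+d}-v_n-d\varrho\|_v\to0$.*

The hypothesis on $v_n/n$ is clearly necessary. It is not automatic: $v_n/n$ may diverge even when $X$ is finite [19].

**COROLLARY 2.8.** *The following are equivalent:*

(a) $\sup_n\|\phi_n\|_v<\infty$;

(b) *the ACOE has a solution $(\varrho^*,\phi^*)$;*

(c) *there are $\varrho\in\mathbb R$ and $d\le N$ such that $v_{nd+r}-(nd+r)\varrho$ converges in $\Phi_v$, as $n\to\infty$, for every $r\ge0$.*

*In this case $\varrho=\varrho^*$ and $\varepsilon_n\le C'\|v_0-\phi^*\|_v/n$, where $C'$ depends on the same quantities as $C$.*

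Damping removes the period and keeps the rate.

**COROLLARY 2.9.** *Suppose that the ACOE has a solution $(\varrho^*,\phi^*)$. Let $0<\omega<1$, $\tilde v_0\in\Phi_v$ and $\tilde v_{n+1}:=(1-\omega)\tilde v_n+\omega T\tilde v_n$. Then $\tilde v_n-n\omega\varrho^*$ converges in $\Phi_v$ to a solution of the ACOE, and*

$$\|T\tilde v_n-\tilde v_n-\varrho^*\|_v\le C_\omega\|\tilde v_0-\phi^*\|_v/n,$$

*where $C_\omega$ depends only on $\omega$ and the quantities in Theorem 2.6.*

Next let $d$ attain the minimum in (2.6). Let $\pi_n$ and $\sigma_n$ be the *rolling horizon* strategies in which players 1 and 2, respectively, use cyclically their optimal decision rules for $Tv_{n+d-1},\dots,Tv_n$, in this order. Write $J_m(\pi,\sigma,x)$ for the expected cost of the first $m$ stages.

**COROLLARY 2.10.** *For all strategies $\pi,\sigma$ and all $x\in X$,*

$$\limsup_{m\to\infty}\frac{J_m(\pi_n,\sigma,x)}m\le\varrho+R_0\varepsilon_n,\qquad \liminf_{m\to\infty}\frac{J_m(\pi,\sigma_n,x)}m\ge\varrho-R_0\varepsilon_n.$$

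*Thus these strategies are asymptotically optimal in the setting of Corollary 2.7, and their loss is $O(1/n)$ if the ACOE has a solution and $\varrho=\varrho^*$.*

Finally, we state the converse. Let $\mathcal L$ be any nonempty set of laws on $X$, let $N\ge1$ be any integer, and put $\operatorname{sp}(u):=\sup u-\inf u$. Define

$$e_N(n):=\sup\ \min_{1\le d\le N}\operatorname{sp}(v_{n+d}-v_n).$$

The supremum is over all games that satisfy Assumption 2.1 with $v\equiv1$ and have their one-step laws in $\mathcal L$, and over all their VI sequences with $\operatorname{sp}(v_m)\le1$ for every $m\ge0$.

**THEOREM 2.11 (zero–two law).** (a) *If $N(\mathcal L)\le N$, then $e_N(n)=O(1/n)$.*

(b) *If $N(\mathcal L)>N$, then $e_N(n)=2$ for all $n$.*

(c) *If $\mathcal L$ is compact in total variation, then every $d\le N(\mathcal L)$ is the least period of a periodic VI sequence in some game with finite action sets and laws in $\mathcal L$.*

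## 3. Proof of Theorem 2.6

In [7], the VI functions are compared with a solution of the ACOE. Here there may be none, so we compare the sequence with its own shifts. The maximum of a difference $v_{t+k}-v_t$, suitably defined, decreases with $t$. When it decreases slowly, some law in $\mathcal P$ is concentrated where this maximum is nearly attained. Two such laws with common mass yield an inequality between four differences. We use that inequality for long lags in Lemma 3.4 and for short lags in Lemma 3.5.

The constants $C_0,C_1,\dots$ depend only on the quantities in Theorem 2.6. Put $\eta_0:=\eta/(2N)$, and say that two laws $p,p'$ *overlap* if $(p\wedge p')(X)\ge\eta_0$.

**LEMMA 3.1.** (a) *Let $p_{ij}\in\mathcal P$ be given for all distinct $i,j\in\{0,\dots,N\}$. Then $p_{ij}$ and $p_{jl}$ overlap for some $i\ne j$ and $l\ne j$.*

(b) *In any list of $N+1$ laws from $\mathcal P$, two overlap.*

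*Proof.* Let $f_{ij}$ be the densities with respect to a common measure, and put $U_j:=\{\max_if_{ij}>\max_lf_{jl}\}$. Outside $U_j$ we have $f_{ij}\le f_{jl}$ for some $l$. On $U_i$ we have $f_{ij}\le f_{hi}$ for some $h$. Hence

$$1-p_{ij}(U_j\setminus U_i)\le\sum_{l\ne j}(p_{ij}\wedge p_{jl})(X)+\sum_{h\ne i}(p_{hi}\wedge p_{ij})(X). \tag{3.1}$$

For some $i\ne j$ the left side is at least $\eta$, and the right side has $2N$ terms. This proves (a). For (b), take $p_{ij}:=p_j$. ■

**LEMMA 3.2.** *Let $w,w'\in\Phi_v$ and $\delta,\tau\ge0$, and let $p,p'\in\mathcal P$ overlap. Suppose that*

$$w\le m+\delta v,\quad w'\le m'+\delta v,\quad p(w)\ge m-\tau,\quad p'(w')\ge m'-\tau.$$

*Then there is a probability measure $\nu$ with $\nu(v)\le R/\eta_0$ such that*

$$m+m'\le\nu(w+w'-2\delta v)+2(\tau+R\delta)/\eta_0.$$

*In particular, if $w+w'\le m''+2\delta v$, then $m+m'\le m''+2(\tau+R\delta)/\eta_0$.*

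*Proof.* Let $\nu$ be $p\wedge p'$ normalized, so that $\nu\le p/\eta_0$ and $\nu\le p'/\eta_0$. The function $m+\delta v-w$ is nonnegative and has $p$-integral at most $\tau+R\delta$. Its $\nu$-integral is therefore at most $(\tau+R\delta)/\eta_0$. Add the same estimate for $w'$. ■

We now define the weighted substitute for the maximum. Put $R_1:=(R_0+R)/2$ and

$$F(w):=\inf\{m+\varepsilon R_1: m\in\mathbb R,\ \varepsilon\ge0,\ w\le m+\varepsilon v\},\qquad \|w\|_*:=\max\{F(w),F(-w)\}.$$

Fix an integer $j_0\ge1$ with $\alpha^{j_0}R/\eta_0\le R_1-R_0$.

**LEMMA 3.3.** *The functional $F$ is sublinear, and $\|\cdot\|_*$ is a norm equivalent to $\|\cdot\|_v$, with constants depending only on $R_0$ and $R$. Let $w:=u-u'$ and $w_j:=T^ju-T^ju'$. Then:*

(a) $F(w_1)\le F(w)$, *so $T$ is nonexpansive for $\|\cdot\|_*$;*

(b) *with $\Delta:=F(w)-F(w_\ell)$,*

$$w\le F(w)+C_0\Delta v\qquad\text{and}\qquad\sup_{p\in\mathcal P}p(w)\ge F(w)-C_0\Delta;$$

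(c) $\nu(w_{j_0})\le F(w)$ *for every probability measure $\nu$ with $\nu(v)\le R/\eta_0$.*

*Proof.* Choose $x_0$ with $v(x_0)\le(R_0+R_1)/2$. Every pair $(m,\varepsilon)$ admissible for $w$ satisfies

$$m+\varepsilon R_1\ge w(x_0)+\varepsilon(R_1-R_0)/2.$$

Thus $F(w)\ge w(x_0)$ and the infimum is attained. Sublinearity is clear. Let $(m,\varepsilon)$ be a minimizing pair, so that $w\le F(w)+\varepsilon v$. Since $-w(x_0)\le F(-w)$, we have $\varepsilon\le4\|w\|_*/(R_1-R_0)$. The same applies to $-w$. Together with $\|w\|_*\le R_1\|w\|_v$, this proves the equivalence of the norms.

By (2.4),

$$w_j\le m+\varepsilon[(1-\alpha^j)R_0+\alpha^jv]. \tag{3.2}$$

This gives (c), and also $F(w_j)\le F(w)-\varepsilon(1-\alpha^j)(R_1-R_0)$. Hence (a) holds and $\varepsilon\le\Delta/[(1-\alpha)(R_1-R_0)]$, which is the first part of (b).

Suppose that $\beta:=F(w)-\sup_{\mathcal P}p(w)$ is positive. By (2.5), $w_\ell\le F(w)-\beta$ where $v\le R$. By (3.2), $w_\ell\le F(w)+\varepsilon v$ where $v>R$. Therefore $w_\ell\le F(w)-\beta+(\varepsilon+\beta/R)v$ everywhere. The definition of $F$ yields $\beta(1-R_1/R)\le\Delta+\varepsilon R_1$, which completes (b). ■

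From now on let $u_t:=v_t-t\varrho$ and $D:=N!$. For $k\ge0$ put

$$M_t(k):=F(u_{t+k}-u_t),\qquad M_t(-k):=F(u_t-u_{t+k}).$$

These numbers are nonincreasing in $t$. For a fixed $n\ge1$, let

$$\mu:=\|u_D-u_0\|_*,\qquad E:=\max_{i,j\le2n}\|u_j-u_i\|_*.$$

The next proof compares $M_t(k)$ with a concave barrier. The device is borrowed from Lipschitz estimates for elliptic equations (cf. [9]).

**LEMMA 3.4.** *If $0<\theta\le1/2$ and $k\in[0,2\theta n]$ is a multiple of $D$, then*

$$M_n(\pm k)\le N\mu+k\Big(C_1\theta\mu+\frac E{\theta n}\Big).$$

*Proof.* We treat the sign $+$; for the other sign, reverse all differences. All lags in this proof are multiples of $D$, so $M_t(k)\le k\mu/D$. We may assume $\mu>0$. Put $m_0:=j_0+\ell$.

*Step 1.* Let $k\ge ND$, $t\ge0$, $t':=t+k+m_0$ and $\Delta:=M_t(k)-M_{t'}(k)$. We claim that there is a lag $s\in[k/(2N),k]$ such that

$$2M_{t'}(k)\le M_t(k+s)+M_t(k-s)+C_2\Delta. \tag{3.3}$$

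Let $s_0:=D\lfloor k/(ND)\rfloor$, so that $k/(2N)\le s_0\le k/N$. Consider the $N+1$ times $i=t+j_0+hs_0$ with $0\le h\le N$, and put $w^i:=u_{i+k}-u_i$. Since $t\le i$ and $i+\ell\le t'$, Lemma 3.3(b) gives $w^i\le M_i(k)+C_0\Delta v$. For any $\tau>C_0\Delta$, it also gives $p_i\in\mathcal P$ with $p_i(w^i)\ge M_i(k)-\tau$.

Two of these laws, say $p_i$ and $p_{i+s}$, overlap. We have

$$w^i+w^{i+s}=(u_{i+k+s}-u_i)+(u_{i+k}-u_{i+s}).$$

Lemmas 3.2 and 3.3(c) now give

$$M_i(k)+M_{i+s}(k)\le M_{i-j_0}(k+s)+M_{i+s-j_0}(k-s)+2(\tau+RC_0\Delta)/\eta_0.$$

Use monotonicity in time and let $\tau\downarrow C_0\Delta$. Since there are finitely many choices of $s$, (3.3) follows.

*Step 2.* Put

$$\gamma:=1+2N^2(2+C_2)(m_0+1),\qquad \varepsilon:=(2\gamma+m_0+1)\theta\mu+\frac E{\theta n},$$

and define

$$\Psi(t,k):=N\mu+k\Big[\varepsilon+\frac\mu n(n-t-\gamma k)\Big],\qquad0\le t\le n,\quad0\le k\le2\theta n.$$

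The bracket is at least $(m_0+1)\theta\mu+E/(\theta n)+\mu(1-t/n)$. Hence $M_t(k)\le\Psi(t,k)$ in each of the following cases:

- $k<ND$, because $M_t(k)\le N\mu$;
- $k\ge\theta n$, because $M_t(k)\le E$;
- $ND\le k<\theta n$ and $t<k+m_0$, because the bracket is then at least $\mu$.

Suppose that $M-\Psi$ has a positive maximum, attained at $(t',k)$. Then $ND\le k<\theta n$ and $t:=t'-k-m_0\ge0$. Step 1 applies, and the points $(t,k\pm s)$ lie in the domain of $\Psi$. Put $\xi:=(m_0+1)\mu k^2/n$. Maximality gives

$$\Delta\le\Psi(t,k)-\Psi(t',k)\le\xi$$

and

$$M_t(k+s)+M_t(k-s)-2M_{t'}(k)\le2\xi-2\gamma\mu s^2/n.$$

By (3.3), $2\gamma\mu s^2/n\le(2+C_2)\xi$. Since $s\ge k/(2N)$, this contradicts the choice of $\gamma$. Thus $M_n(k)\le\Psi(n,k)\le N\mu+k\varepsilon$. ■

The first step of the next proof is a quantitative version, for transition laws, of the extreme pair argument of Lemmens and Scheutzow [12].

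**LEMMA 3.5.** *Let $r\ge1$ be an integer, let $K\ge N(2D)^r$ be a multiple of $D$, and put $H:=2NK$. Let functions $\psi_i\in\Phi_v$ ($|i|\le2H$), numbers $M(k)$ ($|k|\le4H$) with $M(0)=0$, laws $p_{ij}\in\mathcal P$ and $\delta>0$ satisfy*

$$\psi_j-\psi_i\le M(j-i)+\delta v,\qquad p_{ij}(\psi_j-\psi_i)\ge M(j-i)-\delta \tag{3.4}$$

*for all $i,j$. Suppose that $M(k)\le\kappa+|k|\varepsilon$ for all multiples $k$ of $D$ with $|k|\le K$, where $\kappa,\varepsilon\ge0$. Then for some $1\le d\le N$,*

$$\max\{M(d),M(-d)\}\le\Big(2^{-r}+\frac{C(r)}K\Big)\kappa+C(r)\varepsilon+C(r,K)\delta.$$

*The constants depend only on the indicated arguments and on the quantities in Theorem 2.6.*

*Proof.* Integrate $\psi_{k+k'}-\psi_0=(\psi_k-\psi_0)+(\psi_{k+k'}-\psi_k)$ with respect to $p_{0,k+k'}$. This gives

$$M(k+k')\le M(k)+M(k')+3R\delta\qquad\text{if }|k|,\,|k+k'|\le2H. \tag{3.5}$$

*Step 1: one sign.* A *step* is an integer $s$ with $0<|s|\le N$. For $|k|\le H$ and a step $s$, consider the defect

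$$M(k)+M(s)-M(k+s).$$

There are at most $J:=2N(2H+1)$ defects. Put $\Lambda:=8H/\eta_0$. For one of the numbers $\tau=3R\delta\Lambda^h$, $0\le h\le J$, the interval $(\tau,\Lambda\tau]$ contains no defect. Fix this $\tau$. Call $k$ *extreme* if all its defects exceed $\tau$, and hence exceed $\Lambda\tau$.

Start from any step $s_1$. While the sum $k=s_1+\dots+s_h$ is not extreme, append a step whose defect at $k$ is at most $\tau$. Stop also as soon as some step $s$ has been used $K/|s|$ times. Then $\sum|s_i|\le H$, so the procedure ends, and the final sum $k=k(s_1)$ satisfies

$$M(k)\ge\sum_iM(s_i)-H\tau. \tag{3.6}$$

Suppose that $k(s_1)$ is extreme for every $s_1$. By (3.5), $M(k-s_1)\le\sum_{i\ge2}M(s_i)+H\tau$. Therefore

$$M(k)\ge M(k-s_1)+M(s_1)-2H\tau.$$

For distinct $i,j\in\{0,\dots,N\}$, let $k=k(j-i)$ and $q_{ij}:=p_{j-k,j}$. Writing $\psi_j-\psi_i=(\psi_j-\psi_{j-k})-(\psi_i-\psi_{j-k})$, we obtain

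$$q_{ij}(\psi_j-\psi_i)\ge M(k)-\delta-M(k-j+i)-R\delta\ge M(j-i)-3H\tau.$$

By Lemma 3.1(a), some $q_{ij}$ and $q_{jl}$ overlap. With $k=k(j-i)$, apply Lemma 3.2 to $\psi_j-\psi_{j-k}$ and $\psi_l-\psi_j$. The result is

$$M(k)+M(l-j)-M(k+l-j)\le2(3H\tau+R\delta)/\eta_0\le\Lambda\tau.$$

This contradicts the extremality of $k$.

Hence in some run a step $s$ is used $K/|s|$ times. These occurrences add up to $\pm K$. Adding the remaining steps one at a time by (3.5), and comparing with (3.6), gives $(K/|s|)M(s)\le M(\pm K)+2H\tau$. Thus

$$M(s)\le\beta:=N\kappa/K+N\varepsilon+2H\tau.$$

*Step 2: the other sign.* The hypotheses are invariant under $i\mapsto-i$, so we may assume $s=d>0$. Since $\beta\ge3R\delta$, (3.5) gives $M(jd)\le2j\beta$ for $0\le jd\le2H$.

Put $G:=2D$, so that $G\ge N+1$. Let $k$ be a positive multiple of $d$ with $Gk\le K$. Two of the laws $p_{(h+1)k,hk}$, $0\le h\le N$, overlap. If their indices $h$ differ by $l$, Lemma 3.2 gives

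$$2M(-k)\le M((l-1)k)+M(-(l+1)k)+2\beta/\eta_0.$$

By (3.5), $M(-(l+1)k)\le M(-Gk)+M((G-l-1)k)+\beta$. Consequently,

$$2M(-k)\le M(-Gk)+2(Gk+1/\eta_0)\beta.$$

Apply this with $k=d,Gd,\dots,G^{r-1}d$. Since $G^rd$ is a multiple of $D$ not exceeding $K$,

$$M(-d)\le2^{-r}(\kappa+G^rN\varepsilon)+2(G^rN+1/\eta_0)\beta.$$

As $\tau\le3R\Lambda^J\delta$, the lemma follows. ■

*Proof of Theorem 2.6.* Let $\lambda_t:=\min_{1\le d\le N}\|u_{t+d}-u_t\|_*$. This sequence is nonincreasing, and $\mu\le D\lambda_0$. Choose successively $r$, an admissible $K$ and $\theta\le1/2$ so that each of the numbers

$$2^{-r}ND,\qquad C(r)ND/K,\qquad C(r)C_1\theta D$$

is at most $1/24$. Put $H:=2NK$ and $L:=4H+\ell$, and fix an integer $n_0\ge\max\{2L,K/\theta\}$. We claim that

$$\lambda_{2n}\le\lambda_0/8+C_3E/n\qquad\forall n\ge n_0. \tag{3.7}$$

We may assume $E>0$. The sum $\Sigma_t:=\sum_{|k|\le4H}M_t(k)$ is nonincreasing, and $|\Sigma_t|\le8HE$ for $t\le3n/2$. Hence there is $t\in[n,3n/2]$ with

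$$\Sigma_t-\Sigma_{t+L}\le\Delta:=64HLE/n.$$

Each term of the sum then decreases by at most $\Delta$ between the times $t$ and $t+L$. By Lemma 3.3(b), there are laws $p_{ij}$ for which (3.4) holds with

$$\psi_i:=u_{t+2H+i},\qquad M:=M_t,\qquad\delta:=(C_0+2)\Delta.$$

By Lemma 3.4, we can take $\kappa=N\mu$ and $\varepsilon=C_1\theta\mu+E/(\theta n)$ in Lemma 3.5. That lemma bounds $\lambda_t$, and hence $\lambda_{2n}$, as claimed in (3.7).

Finally, put $E_t:=\max_{i,j\le t+N}\|u_j-u_i\|_*$. For $t<4n_0$ we have $t\lambda_t\le4n_0E_t$. For $t\ge4n_0$, let $n:=\lfloor t/4\rfloor$ and $m:=t-2n\in[t/2,t)$. Applying (3.7) to the sequence started at $u_m$ gives

$$t\lambda_t\le m\lambda_m/4+8C_3E_t.$$

By induction, $t\lambda_t\le\max\{4n_0,11C_3\}E_t$ for all $t$. The equivalence of the norms yields (2.6). ■

## 4. Proofs of the corollaries and of Theorem 2.11

*Proof of Corollary 2.7.* By (2.6), $\lambda_n\to0$. Each of the $N$ sequences $\|u_{n+d}-u_n\|_*$ is nonincreasing, so one of them tends to zero. ■

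The next lemma takes the place of the equicontinuity argument in [7].

**LEMMA 4.1.** *Under the hypotheses of Theorem 2.6, if $u_t=v_t-t\varrho$ is bounded in $\Phi_v$, then $\{u_t\}$ is relatively compact.*

*Proof.* Let $d$ be as in Corollary 2.7. As $i,j\to\infty$,

$$0\le F(u_j-u_i)-F(u_{j+\ell}-u_{i+\ell})\le\|u_{i+\ell d}-u_i\|_*+\|u_{j+\ell d}-u_j\|_*\to0.$$

Suppose that there is a subsequence $\{\psi_i\}$ whose mutual distances are bounded away from zero. By Ramsey's theorem and diagonalization, we may assume that

$$F(\psi_j-\psi_i)\to\kappa_+,\qquad F(\psi_i-\psi_j)\to\kappa_-\qquad(j>i\to\infty),$$

where $\max\{\kappa_+,\kappa_-\}>0$. Let $m_{ij}$ be $\kappa_+$, $0$ or $\kappa_-$ according as $i<j$, $i=j$ or $i>j$.

Fix $\delta>0$. For all large $i,j$, Lemma 3.3(b) gives $\psi_j-\psi_i\le m_{ij}+\delta v$ and a law $p_{ij}$ with $p_{ij}(\psi_j-\psi_i)\ge m_{ij}-\delta$. If $p_{ij}$ and $p_{i'j'}$ overlap, Lemma 3.2 gives

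$$m_{ij}+m_{i'j'}\le m_{ij'}+m_{i'j}+2(1+R)\delta/\eta_0. \tag{4.1}$$

Two of the laws $p_{2h,2h+1}$ overlap. Since $\delta$ is arbitrary, (4.1) yields $2\kappa_+\le\kappa_++\kappa_-$. The laws $p_{2h+1,2h}$ similarly yield $2\kappa_-\le\kappa_++\kappa_-$. Thus $\kappa_+=\kappa_->0$. But some $p_{ij}$ and $p_{jl}$ overlap by Lemma 3.1(a), and then (4.1) gives $2\kappa_+\le\kappa_+$, a contradiction. ■

*Proof of Corollary 2.8.* (a)⇒(c). The functions

$$v_{m+n}-v_n-v_m(z)=T^n\phi_m-T^nv_0$$

are uniformly bounded in $\Phi_v$. Hence $v_{m+n}(z)-v_m(z)-v_n(z)$ is bounded. By the subadditive lemma, $v_n(z)-n\varrho$ is bounded for some $\varrho$, and so $\{u_n\}$ is bounded. Let $d$ be as in Corollary 2.7. By Lemma 4.1, $\{u_{nd}\}$ has a limit point, which must be a fixed point of $T^d-d\varrho$. By nonexpansiveness the whole sequence $\{u_{nd}\}$ converges to it, and (c) follows.

(c)⇒(b). We argue as in [1, Proposition 5.4]. Let $h$ be the pointwise minimum of the $d$ limit functions. Then $Th-\varrho\le h$, so $T^nh-n\varrho$ is nonincreasing. This sequence is bounded by nonexpansiveness, and hence converges in norm by Lemma 4.1. Its limit solves (2.2).

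(b)⇒(a). We have $\|v_n-n\varrho^*-\phi^*\|_*\le\|v_0-\phi^*\|_*$. This gives (a), the equality $\varrho=\varrho^*$ and, by (2.6), the bound on $\varepsilon_n$. ■

*Proof of Corollary 2.9.* The damped operator belongs to the game with cost $\omega c$ and kernel $(1-\omega)\delta_x+\omega Q$. This game satisfies (2.1) with $1-\omega(1-\alpha)$ in place of $\alpha$. Each of its $\ell$-step laws from $\{v\le R\}$ dominates $\omega^\ell p$ for some $p\in\mathcal P$. Thus (2.3) holds with the same $N$ and with $\omega^\ell\eta$.

Put $u_t:=\tilde v_t-t\omega\varrho^*$ and $E:=\|\tilde v_0-\phi^*\|_*$. Corollary 2.8 gives $\lambda_t=O(E/t)$.

To pass to lag 1 we use Ishikawa's argument [10]. Let $w_t:=u_{t+1}-u_t$ and $a_t:=\|w_t\|_*$. The sequence $a_t$ is nonincreasing and $a_0\le2E$. Choose a linear functional $\varphi$ of norm at most 1 with $\varphi(w_{t+N})=a_{t+N}$. For $j\ge t$ we have $\varphi(w_{j+1})\le(1-\omega)\varphi(w_j)+\omega a_t$. Therefore

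$$a_t-\varphi(w_j)\le(1-\omega)^{-N}(a_t-a_{t+N}),\qquad t\le j\le t+N.$$

Average over $t\le j<t+d$, where $d$ attains $\lambda_t$. This gives

$$a_t\le\lambda_t+(1-\omega)^{-N}(a_t-a_{t+N}).$$

Some $t\in[n/2,n]$ satisfies $a_t-a_{t+N}\le2Na_0/n$, so $a_n\le a_t=O(E/n)$. Since $w_n=\omega(T\tilde v_n-\tilde v_n-\varrho^*)$, this is the required bound. Convergence follows from Lemma 4.1 as in the preceding proof, with $d=1$. ■

*Proof of Corollary 2.10.* Under $\pi_n$ and any $\sigma$, backward induction over one cycle gives

$$E_x\Big[\sum_{t<d}c(x_t,a_t,b_t)+v_n(x_d)\Big]\le v_{n+d}(x)\le v_n(x)+d\varrho+\varepsilon_nv(x).$$

The same holds conditionally for every later cycle. Sum over the cycles and use $E_xv(x_t)\le R_0+\alpha^tv(x)$. An incomplete cycle contributes a bounded amount, so the first inequality follows. The second is symmetric. ■

*Proof of Theorem 2.11.* (a) The sequence $\sup(v_m-v_0)$ is subadditive, $\inf(v_m-v_0)$ is superadditive, and they differ by at most 2. Hence $|v_m-v_0-m\varrho|\le2$ for some $\varrho$ and all $m$. Apply Theorem 2.6 with $\alpha=0$, $R_0=\ell=1$ and $R=2$, using $\mathcal L$ in place of $\mathcal P$ in (2.5).

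(b) Let $0<\varepsilon<1$. There are sets $U_i$, indexed modulo $N+1$, and laws $p_{ij}\in\mathcal L$ such that $p_{ij}(U_j\setminus U_i)\ge1-\varepsilon$ for all $i\ne j$. Let both players choose indices, and define

$$Q(\cdot\mid x,a,b):=p_{ab},\qquad c(x,a,b):=0\qquad(a\ne b),$$

$$Q(\cdot\mid x,a,a):=p_{a,a+1},\qquad c(x,a,a):=1_{U_{a+1}}(x).$$

Consider the one-stage game defining $T1_{U_i}(x)$. The action $a=i$ keeps the cost at most $1_{U_{i+1}}(x)+\varepsilon$. The action $b=i$ keeps it at least $1_{U_{i+1}}(x)-\varepsilon$. Starting from $v_0:=1_{U_0}$, we therefore get $|v_n-1_{U_n}|\le n\varepsilon$.

The laws do not depend on $x$ and $0\le c\le1$, so $\operatorname{sp}(v_m)\le1$ for all $m$. For $1\le d\le N$, neither of the sets $U_n$ and $U_{n+d}$ contains the other. Hence

$$\operatorname{sp}(v_{n+d}-v_n)\ge2-2(2n+N)\varepsilon.$$

Let $\varepsilon\downarrow0$. The bound $e_N(n)\le2$ is trivial.

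(c) The case $d=1$ is trivial, so let $2\le d\le N(\mathcal L)$. Take the laws in (b), with $N=d-1$, and pass to limits in total variation along a sequence $\varepsilon\downarrow0$. The limit laws $p_{ij}$ and $p_{jl}$ are mutually singular. By (3.1), there are sets with $p_{ij}(U_j\setminus U_i)=1$ for all $i\ne j$. The game in (b) then has $v_n=1_{U_n}$, with least period $d$. ■

## 5. Examples

We first give ways to verify Assumption 2.4. Put $W(S):=\binom S{\lfloor S/2\rfloor}$. Sperner's theorem [18] says that in any list of $W(S)+1$ subsets of an $S$-element set, one member is contained in another.

**PROPOSITION 5.1.** (a) *If $\inf_{p\in\mathcal L}p(Z)>0$ for a set $Z$ of $S$ states, then $N(\mathcal L)\le W(S)$.*

(b) *Suppose that $\mathcal L$ is a union of $S$ classes, and that $(p\wedge p')(X)\ge\eta>0$ within each class. Then $N(\mathcal L)\le W(S)$. In particular, $N(\mathcal L)<\infty$ if $\mathcal L$ is totally bounded in total variation.*

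(c) *Suppose, as in [7, Assumption 2.3], that there are a probability measure $\nu$ with $\nu(v)<\infty$ and constants $0\le\alpha<1$ and $\gamma>0$ such that every selector $g$ has a measurable function $0\le h_g\le1$ with*

$$Q_g(\cdot\mid x)\ge h_g(x)\nu,\qquad Q_gv\le h_g\nu(v)+\alpha v,\qquad\nu(h_g)\ge\gamma.$$

*Then Assumptions 2.2 and 2.4 hold with $N=1$.*

*Proof.* (a) Among $W(S)+1$ sets there are two with $U_j\cap Z\subset U_i$. Then $p(U_j\setminus U_i)\le1-p(Z)$.

(b) Let $I(U)$ be the set of classes that contain a law with $p(U)>1-\eta/2$. Among $W(S)+1$ sets there are two with $I(U_j)\subset I(U_i)$. If $p(U_j\setminus U_i)>1-\eta/2$, then a law $p'$ in the same class as $p$ has $p'(U_i)>1-\eta/2$. Since $p(U_i)<\eta/2$, the common mass of $p$ and $p'$ is less than $\eta$, which is impossible.

(c) Take $R_0:=\nu(v)/(1-\alpha)$, any $R>R_0$, and $\ell$ with $\alpha^\ell R\le1/2$. The kernels $Q_g-h_g\otimes\nu$ map $v$ to at most $\alpha v$. So, starting in $\{v\le R\}$, a transition through the component $\nu$ occurs within $\ell$ steps with probability at least $1/2$. Since $\nu Q_g\ge\gamma\nu$, every $p\in\mathcal P$ dominates $\gamma^\ell\nu/2$. Apply (b) with $S=1$. ■

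The ACOE is solvable under Assumptions 2.1–2.4 of [7] (see [7, Theorem 2.5]). Part (c) and Corollary 2.8 thus show that VI converges there in the weighted norm, without the topological recurrence condition (2.19) of that paper.

**EXAMPLE 5.2 (a queue with an opponent).** Consider the waiting time recursion

$$x_{t+1}=(x_t+\zeta_t)^+,$$

together with a mode $i_t\in\{1,\dots,S\}$. The action sets are finite. The joint law of $(\zeta_t,i_{t+1})$ may depend in any measurable way on $(x_t,i_t,a_t,b_t)$, subject to

$$E[e^{q\zeta_t}\mid x_t,i_t,a_t,b_t]\le\alpha<1$$

for some $q>0$. Let $v(x,i):=e^{qx}$, and suppose that $c$ is measurable and $c/v$ is bounded. Then Assumptions 2.1 and 2.2 hold with $R_0=1/(1-\alpha)$.

Define $\kappa$ by $e^{q\kappa}=\alpha^{-1/2}$. By Markov's inequality, $\zeta_t\le-\kappa$ has conditional probability at least $1-\sqrt\alpha$. If $\ell\kappa\ge q^{-1}\log R$, every law in $\mathcal P$ therefore gives mass at least $(1-\sqrt\alpha)^\ell$ to $\{0\}\times\{1,\dots,S\}$. Hence Theorem 2.6 applies with $N\le W(S)$. No densities are needed, and the modes need not communicate.

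**EXAMPLE 5.3 (Doeblin's condition is not enough).** Let $X:=\{0,1\}^{\mathbb N}$, with coordinates indexed from 0. Let $A=B:=\mathbb N\cup\{\infty\}$, $c\equiv0$ and $v\equiv1$. The next state $y$ has the fair coin law, conditioned on

$$y_a=0,\ y_b=1\quad\text{if }a\ne b,\qquad\qquad y_a=x_{a+1}\quad\text{if }a=b.$$

Conditions with index $\infty$ are omitted.

All transition laws have density at most 4 with respect to the fair coin law. If $u$ depends on finitely many coordinates, $Qu$ is locally constant. By approximation in $L^1$, $Qu$ is jointly continuous for every bounded measurable $u$. The state and action spaces are compact, and $(0,0)$ solves the ACOE.

For $u(y)=y_n$, the pair $(a,b)=(n,n)$ is a saddle point, and $Tu(x)=x_{n+1}$. Thus $v_0(x)=x_0$ gives $v_n(x)=x_n$. Any two VI functions are at distance 1.

**EXAMPLE 5.4 (the rate is sharp).** Let $X=\{0,1\}$ and $v\equiv1$, with state 0 absorbing and free of cost.

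Suppose first that state 1 is also free of cost and is left with probability $1/n$, where $n\ge2$. Take $v_0=1_{\{1\}}$ and $\varrho=0$. Then

$$\varepsilon_n=n^{-1}(1-1/n)^n\ge1/(4n).$$

So the factor $1/n$ in (2.6) cannot be improved.

Suppose instead, as in examples going back to Bather [4], that action $a\in[0,1]$ in state 1 costs $-a$ and leads to state 0 with probability $a^2$. Start from $v_0=0$. The numbers $y_n:=-v_n(1)$ satisfy $y_1=1$ and $y_{n+1}=y_n+1/(4y_n)$, so $y_n\sim\sqrt{n/2}$. The ACOE has no solution, and with $\varrho=0$ both sides of (2.6) have exact order $n^{-1/2}$.
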